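# The Worst-Case Rate of Sign Descent for Strongly Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free descent direction for the implicit Lagrangian depends on two parameters, but its sign pattern does not. We ask how fast the iteration that keeps only this pattern converges. Consider a strongly monotone Lipschitz problem with $n$ variables and condition number $\kappa$. Given bounds on $\kappa$ and on the initial error, geometrically decreasing stepsizes yield R-linear convergence, with an error bound that halves every $(2\kappa n)^{O(\kappa)}$ iterations. For large $\kappa$ and $n\ge\kappa^8$, the exponent has the right order: prescribed nonincreasing stepsizes whose first step has length at most $R$ need $n^{\Omega(\kappa)}$ iterations to guarantee that an error of at most $7R$ falls below $R$. In the same range, the worst limiting error with a constant stepsize $\eta$ is $n^{\Theta(\kappa)}\eta$, even for linear complementarity problems.

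**Keywords:** complementarity problems, derivative-free methods, sign descent, linear convergence, lower bounds

## 1. Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem NCP($F$) asks for a solution of

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.$$

Its solutions are the zeros of the natural residual $r(x):=\min\{x,F(x)\}$. We say that $F$ has *condition number at most $\kappa$* if, for some $\mu>0$, $L:=\kappa\mu$, and all $x,z\in\Re^n$,

$$\langle F(x)-F(z),x-z\rangle\ge\mu\|x-z\|^2,\qquad\|F(x)-F(z)\|\le L\|x-z\|.\tag{1}$$

The implicit Lagrangian [10] is the merit function $\sum_i\psi_\alpha(x_i,F_i(x))$, where $\alpha>1$ and

$$\psi_\alpha(a,b):=ab+\frac1{2\alpha}\left((a-\alpha b)_+^2-a^2+(b-\alpha a)_+^2-b^2\right).$$

For smooth strongly monotone $F$, Mangasarian and Solodov [11] proved linear convergence of a linesearch method along the direction

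$$d(x):=-\frac{\partial\psi_\alpha}{\partial b}(x,F(x))-\beta\frac{\partial\psi_\alpha}{\partial a}(x,F(x))$$

of Yamashita and Fukushima [15], provided that $\beta>0$ is small enough. The four cases in the proof of [11, Lemma 1] also show that

$$\operatorname{sign}d(x)=-\operatorname{sign}r(x)\qquad\text{for all }\alpha>1,\ \beta>0.$$

Thus all these directions have one sign pattern. We ask what becomes of the rate in [11] when their magnitudes are discarded, leaving the iteration

$$x^{k+1}=x^k-\eta_k\operatorname{sign}r(x^k).\tag{2}$$

We show that linear convergence survives, at a cost that is polynomial in $n$ with *degree proportional to $\kappa$*. Theorem 2 gives the upper bound. Theorems 3 and 4 show that this degree is necessary for constant and for prescribed nonincreasing stepsizes, when $\kappa$ is large and $n$ exceeds a fixed power of $\kappa$.

The closest earlier work is of two kinds. In unconstrained minimization, (2) is sign gradient descent. There the objective is a Lyapunov function, and the known bounds are polynomials of fixed degree in the problem parameters [1, 7, 9]. A lower bound for the stochastic version appears in [13].

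In control theory, the unconstrained affine case of (2) is a sampled relay system. The flow $\dot y=-A\operatorname{sign}y$ is known to be stable for positive definite $A$, with Lyapunov function $\|y\|_1$; see [6, 14]. Sampling creates oscillations, studied for a single input in [4], and [5] gives local bounds proportional to the sampling interval for linear systems. We know of no published rate for (2) under (1) alone, and of no published determination of how these oscillations grow with $n$ and $\kappa$.

Our upper bound uses a fractional derivative as a multiplier in the manner of Zames and Falb [16], with a convexity estimate akin to that of [2]. One of our lower bounds extends a map from finitely many points, as is customary in performance estimation [12]. It uses Kirszbraun's theorem [8]: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

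We shall also need the contraction property of the projection method.

THEOREM 1 *(See [3, Section 12.1]) Under (1), the map $x\mapsto(x-\mu L^{-2}F(x))_+$ has Lipschitz constant at most $\sqrt{1-\kappa^{-2}}$. Its fixed point $x^*$ is the unique solution of NCP($F$).*

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean. The operations $\min$, $(\cdot)_+$ and $\operatorname{sign}$ act componentwise, with $\operatorname{sign}0=0$. The imaginary unit is $\mathrm i$, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We put $t_k:=\eta_0+\dots+\eta_{k-1}$, with $t_0=0$.

## 2. Sign Descent and Its Convergence

In this section $F$ satisfies (1) and need not be differentiable. Define

$$g(x):=x-(x-\mu L^{-2}F(x))_+=\min\{x,\mu L^{-2}F(x)\}.$$

Then $\operatorname{sign}g=\operatorname{sign}r$. Squaring the inequality in Theorem 1 gives

$$2\langle g(x)-g(z),x-z\rangle\ge\kappa^{-2}\|x-z\|^2+\|g(x)-g(z)\|^2,\tag{3}$$

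and hence

$$\frac{\|x-z\|}{2\kappa^2}\le\|g(x)-g(z)\|\le2\|x-z\|.\tag{4}$$

The natural merit function for (2) is $\|g\|_1$. However, components that change sign can increase it by an amount of first order in the stepsize. We therefore use (3) on all time scales at once. Put $\varepsilon:=1/(4\kappa)$. For bounded measurable $v,w:\Re\to\Re^n$ with compact support, let

$$B(v,w):=\iint_{\tau<t}\langle v(t),w(\tau)\rangle\,(t-\tau)^{\varepsilon-1}\,d\tau\,dt.$$

LEMMA 1 *Let $x:\Re\to\Re^n$ be Lipschitz, with $\dot x$ of compact support, and let $y(t):=g(x(t))$. Then*

$$B(\dot x,\dot y)\ge\frac1{8\kappa^2}\int_0^\infty\!\!\int_\Re\|x(t+h)-x(t)\|^2\,h^{\varepsilon-3}\,dt\,dh.$$

**Proof:** Let $Q(v,w):=B(v,w)+B(w,v)$, the form with kernel $|t-\tau|^{\varepsilon-1}$. Write $\Delta_hx(t):=x(t+h)-x(t)$. We have

$$\int_\Re\langle\Delta_hx,\Delta_hy\rangle\,dt=\iint\langle\dot x(t),\dot y(\tau)\rangle\,(h-|t-\tau|)_+\,d\tau\,dt$$

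and, for $u>0$,

$$\int_0^\infty(h-u)_+h^{\varepsilon-3}\,dh=\frac{u^{\varepsilon-1}}{(1-\varepsilon)(2-\varepsilon)}.$$

By Fubini's theorem,

$$Q(\dot x,\dot y)=(1-\varepsilon)(2-\varepsilon)\int_0^\infty\!\!\int_\Re\langle\Delta_hx,\Delta_hy\rangle\,h^{\varepsilon-3}\,dt\,dh.\tag{5}$$

The same identity holds for the pairs $(x,x)$ and $(y,y)$. Integrating (3) therefore yields

$$2Q(\dot x,\dot y)\ge\kappa^{-2}Q(\dot x,\dot x)+Q(\dot y,\dot y)\ge\frac2\kappa\sqrt{Q(\dot x,\dot x)\,Q(\dot y,\dot y)}.\tag{6}$$

For $a>0$, the kernel $t^{\varepsilon-1}e^{-at}$ on $t>0$ has Fourier transform $\Gamma(\varepsilon)(a+\mathrm i\omega)^{-\varepsilon}$. Apply Plancherel's theorem and let $a\downarrow0$. Dominated convergence applies because $\hat v$ and $\hat w$ are bounded and square integrable. With $\zeta:=\sum_i\overline{\hat v_i}\,\hat w_i$, we obtain

$$B(v,w)=\frac{\Gamma(\varepsilon)}\pi\int_0^\infty\left(\cos\frac{\pi\varepsilon}2\operatorname{Re}\zeta(\omega)+\sin\frac{\pi\varepsilon}2\operatorname{Im}\zeta(\omega)\right)\omega^{-\varepsilon}\,d\omega.$$

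Exchanging $v$ and $w$ conjugates $\zeta$. Hence the Cauchy–Schwarz inequality gives

$$\left|B(v,w)-\tfrac12Q(v,w)\right|\le\tfrac12\tan\frac{\pi\varepsilon}2\,\sqrt{Q(v,v)\,Q(w,w)}.$$

Since $\tan(\pi/(8\kappa))\le1/(2\kappa)$, it follows from (6) that

$$B(\dot x,\dot y)\ge\tfrac14Q(\dot x,\dot y)\ge\frac{Q(\dot x,\dot x)}{8\kappa^2}.$$

Now use (5) for the pair $(x,x)$, together with $(1-\varepsilon)(2-\varepsilon)\ge1$. □

ALGORITHM 1 *Choose $x^0\in\Re^n$ and stepsizes $\eta_0\ge\eta_1\ge\dots>0$. For $k=0,1,\dots$, set*

$$s^k:=\operatorname{sign}r(x^k),\qquad x^{k+1}:=x^k-\eta_ks^k.$$

The iterates do not change if each $F_i$ is replaced by a function with the same sign. The results of this section therefore extend to maps that satisfy (1) only after a positive scaling of their components, and the scaling need not be known.

From now on, $H:=128\kappa^2n$.

LEMMA 2 *Suppose that $\|x^j-x^*\|\le R$, that $R\ge H^{4\kappa+1}\eta_j$, and that $\sum_{k\ge j}\eta_k>H^2R/2$. Then there is $j'>j$ with*

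$$\|x^{j'}-x^*\|\le R/2,\qquad t_{j'}-t_j\le H^2R/2.$$

**Proof:** We may take $j=0$. Put $T:=H^2R/4$ and $h_0:=8R/H$, so that $\eta_0\le h_0\le T/2$. On $[0,T]$, let $x(t)$ be the piecewise linear curve with $x(t_k)=x^k$. Extend it by constants to $\Re$, and put $y(t):=g(x(t))$. Then $\|\dot x\|\le\sqrt n$ and, by (4), $\|\dot y\|\le2\sqrt n$.

It suffices to find $t\in[0,T]$ with $\|x(t)-x^*\|\le R/4$. Indeed, $\sqrt n\,\eta_0\le R/4$, so the least $j'$ with $t_{j'}>t$ then has both properties. Suppose that no such $t$ exists.

We first bound $B(\dot x,\dot y)$ from below. By (4), for every $t\in[0,T]$ some component satisfies

$$|y_i(t)|>\frac R{8\kappa^2\sqrt n}=2\sqrt n\,h_0.$$

This component keeps its sign on $[t-h_0,t+h_0]$. As $\eta_0\le h_0$, the derivative $\dot x_i$ is constantly $1$ or constantly $-1$ on $[t,t+h_0]\cap[0,T]$. Thus $\|x(t+h)-x(t)\|\ge h$ for $0\le t\le T/2$ and $0<h\le h_0$. Lemma 1 gives

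$$B(\dot x,\dot y)\ge\frac{Th_0^\varepsilon}{16\kappa^2\varepsilon}.\tag{7}$$

For an upper bound, fix $t\in(t_k,t_{k+1})$ with $t<T$, and let

$$\phi(\tau):=\|y(\tau)\|_1-\langle s^k,y(\tau)\rangle.$$

Then $\phi\ge0$, $\phi(t_k)=0$ and $|\phi'|\le4n$. For almost every $\tau$,

$$\langle\dot x(t),\dot y(\tau)\rangle=\phi'(\tau)-\frac d{d\tau}\|y(\tau)\|_1.\tag{8}$$

The weight $(t-\tau)^{\varepsilon-1}$ increases with $\tau$, so integration by parts shows that $\int_0^{t_k}\phi'(\tau)(t-\tau)^{\varepsilon-1}d\tau\le0$. The integral over $[t_k,t]$ is at most $4n\eta_0^\varepsilon/\varepsilon$. Hence the first term of (8) contributes at most $4nT\eta_0^\varepsilon/\varepsilon$ to $B(\dot x,\dot y)$. After integration in $t$, the second term contributes

$$-\frac1\varepsilon\int_0^T(T-\tau)^\varepsilon\frac d{d\tau}\|y(\tau)\|_1\,d\tau\le\frac{T^\varepsilon}\varepsilon\|y(0)\|_1\le\frac{2\sqrt n\,RT^\varepsilon}\varepsilon,$$

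again by integration by parts. Comparison with (7) yields

$$\frac1{16\kappa^2}\le4n\left(\frac{\eta_0}{h_0}\right)^\varepsilon+\frac{2\sqrt n\,R}{T^{1-\varepsilon}h_0^\varepsilon}.$$

Here $(\eta_0/h_0)^\varepsilon\le1/H$ and $T^{1-\varepsilon}h_0^\varepsilon\ge T^{3/4}h_0^{1/4}\ge HR$. So the right-hand side is at most $6n/H<1/(16\kappa^2)$, a contradiction. □

THEOREM 2 *Let $F$ have condition number at most $\kappa$, and let $K\ge H^{4\kappa+3}$ be an integer, where $H=128\kappa^2n$. Suppose that the stepsizes of Algorithm 1 satisfy $\eta_{k+K}\ge\eta_k/2$ for all $k$. Then*

$$\|x^k-x^*\|\le4\sqrt n\,K\eta_k\tag{9}$$

*holds*

1. *for all $k$, if $\|x^0-x^*\|\le H^{-2}K\eta_0$;*
2. *for all sufficiently large $k$, from any $x^0$, if $\sum_k\eta_k=\infty$.*

*In particular, if $\eta_k=2^{-k/K}\eta_0$ and $\|x^0-x^*\|\le H^{-2}K\eta_0$, then $\{x^k\}$ converges R-linearly to $x^*$.*

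**Proof:** Put $R_j:=H^{-2}K\eta_j$, so that $R_j\ge H^{4\kappa+1}\eta_j$. Call $j$ *good* if $\|x^j-x^*\|\le R_j$. Note that

$$t_{j+K}-t_j>K\eta_j/2=H^2R_j/2.$$

If $j$ is good, Lemma 2 therefore gives $j'$ with $j<j'<j+K$ and $\|x^{j'}-x^*\|\le R_j/2\le R_{j'}$. So $j'$ is good too.

Now let $k$ be at or after the first good index, and let $j\le k$ be the last good index up to $k$. Then $k<j+K$, and

$$\|x^k-x^*\|\le R_j+\sqrt n\,K\eta_j\le4\sqrt n\,K\eta_k.$$

In case 1, the index $0$ is good. In case 2, suppose that no index is good. Then Lemma 2 applies at every $j$ with $R=\|x^j-x^*\|$. Repeated application gives infinitely many indices $j$ with $t_j\le H^2\|x^0-x^*\|$, contrary to $\sum_k\eta_k=\infty$. □

The choice $\eta_k=1/(k+1)$ requires no knowledge of the problem. It satisfies the stepsize condition from index $K$ on. Thus, from any starting point, the error is eventually at most $4\sqrt n\,K/(k+1)$.

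## 3. Lower Bounds

We now construct a linear problem in which small oscillations sustain very large ones. The variables are divided into levels. Each level oscillates three times as fast as the preceding one, with a third of the amplitude. A skew-symmetric coupling lets each level make up for the damping of all the slower levels. For this it needs only about $1+O(1/\kappa)$ times as many variables as the preceding level. Hence $n$ variables accommodate a number of levels of order $\kappa\log n$.

LEMMA 3 *There is an absolute constant $\nu_0>0$ with the following property. For every $\nu\in(0,\nu_0]$ and every integer $m\ge1$, there exist a dimension $\bar n\le\nu^{-2}e^{32\nu m}$, an $\bar n\times\bar n$ matrix $A$, a number $\rho\in[3^m,3^m/\nu]$ and a periodic sequence $\{z^k\}$ in $\Re^{\bar n}$ such that:*

1. *$\|A\|\le2$ and $\langle Ax,x\rangle\ge\frac\nu2\|x\|^2$ for all $x$;*
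2. *$z^{k+1}=z^k-\operatorname{sign}(Az^k)$, and no component of $Az^k$ is zero;*
3. *$\rho\le\|z\|\le3\rho$ for every $z$ on a segment $[z^k,z^{k+1}]$.*

**Proof:** We take $\nu$ sufficiently small throughout. All estimates are uniform in $m$.

*Step 1: The curve.* Let $p:=6\lceil\nu^{-2/3}/6\rceil$ and $\lambda:=32\nu$. Level $\ell\in\{0,\dots,m\}$ has $n_\ell$ variables, where

$$n_\ell:=p\lceil(1+\lambda)^\ell\rceil\quad(\ell<m),\qquad n_m:=n_0+\dots+n_{m-1}.$$

These numbers are nondecreasing multiples of $p$, and $n_\ell\le2^\ell p$. For $\ell<m$,

$$n_0+\dots+n_\ell\le\frac4\lambda\,p(1+\lambda)^\ell\le\frac4\lambda\,n_\ell.$$

Hence $\bar n:=\sum_\ell n_\ell=2n_m\le\nu^{-2}e^{32\nu m}$. The numbers

$$a_\ell:=\frac{\pi\nu}2\cdot\frac{n_0+\dots+n_\ell}{n_\ell}$$

satisfy $a_\ell\le\pi/16<1/5$ and $a_m=\pi\nu$.

Let $\Lambda$ be the $2\pi$-periodic function equal to $\pi/2-|\theta|$ on $[-\pi,\pi]$. Thus

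$$\Lambda'(\theta)=-\operatorname{sign}\sin\theta\quad(\theta\notin\pi\mathbb Z),\qquad\Lambda(\theta)=\frac2\pi\sum_{k\text{ odd}}\frac{e^{\mathrm ik\theta}}{k^2},$$

where the sum runs over all odd integers. For $j=1,\dots,n_\ell$, put

$$\varphi_j:=\frac{2\pi j}p,\qquad\theta_{\ell j}(t):=3^\ell t-\varphi_j,\qquad\xi_{\ell j}(t):=3^{-\ell}\Lambda(\theta_{\ell j}(t)).$$

This defines a $2\pi$-periodic curve $\xi(t)$ in $\Re^{\bar n}$.

*Step 2: Its harmonics.* For $q\in\{1,3\}$, let

$$C_q(\theta):=\frac\pi{2p}\sum_{j=1}^p\Lambda(\theta-\varphi_j)e^{\mathrm iq\varphi_j}=\sum_{k\equiv q\ (\mathrm{mod}\ p)}\frac{e^{\mathrm ik\theta}}{k^2}.$$

By the first expression, $C_q$ is piecewise linear with nodes in $(2\pi/p)\mathbb Z$. By the second, it agrees at the nodes with $\sigma_qe^{\mathrm iq\theta}$, for a constant $\sigma_q=q^{-2}+O(p^{-2})$. Consequently,

$$C_q(\theta)-q^{-2}e^{\mathrm iq\theta}\ \text{ is }O(p^{-2})\text{ and has Lipschitz constant }O(p^{-1}).\tag{10}$$

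Since $6$ divides $p$, the series also shows that

$$C_1(\theta+\pi)=-C_1(\theta),\qquad C_3(\theta+\pi/3)=-C_3(\theta).\tag{11}$$

Identify $\mathbb C$ with $\Re^2$. Define $U_{\ell q}:\mathbb C\to\Re^{\bar n}$ by

$$(U_{\ell q}\zeta)_{\ell j}:=\sqrt{2/n_\ell}\,\operatorname{Re}(\zeta e^{-\mathrm iq\varphi_j}),$$

with zeros on the other levels. As $p>6$, these maps are isometries with mutually orthogonal ranges. Moreover,

$$U_{\ell q}^\top\xi(t)=\frac4\pi\,3^{-\ell}\sqrt{n_\ell/2}\;C_q(3^\ell t).\tag{12}$$

The case $\ell=0$, $q=1$ of (12) bounds $\|\xi(t)\|$ from below. Also $\|\xi(t)\|^2\le(\pi^2/4)\,p\sum_\ell(2/9)^\ell$. Together these give

$$\tfrac45\sqrt p\le\|\xi(t)\|\le2\sqrt p.\tag{13}$$

*Step 3: The matrix.* Let $J\zeta:=-\mathrm i\zeta$ and $b_\ell:=3a_\ell\sqrt{n_\ell/n_{\ell+1}}\le3/5$. Define

$$S:=\frac\pi4\left[\sum_{\ell=0}^mU_{\ell1}JU_{\ell1}^\top+\sum_{\ell=0}^{m-1}b_\ell\left(U_{\ell+1,1}U_{\ell3}^\top-U_{\ell3}U_{\ell+1,1}^\top\right)\right].$$

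This matrix is skew-symmetric. By orthogonality of the ranges, $\|S\|\le\frac\pi4(1+\frac35)<\frac32$.

We have $a_0=\pi\nu/2$, and $a_{\ell-1}n_{\ell-1}/n_\ell=a_\ell-\pi\nu/2$ for $\ell\ge1$. Therefore (12) gives

$$3^\ell(S\xi(t))_{\ell j}=\operatorname{Re}\left[\left(-\mathrm iC_1(3^\ell t)+9\left(a_\ell-\tfrac{\pi\nu}2\right)C_3(3^{\ell-1}t)\right)e^{-\mathrm i\varphi_j}-a_\ell C_1(3^{\ell+1}t)e^{-3\mathrm i\varphi_j}\right],$$

where the last term is absent for $\ell=m$. Write $\theta=\theta_{\ell j}(t)$, and let $\chi_\ell$ be $1$ for $\ell=m$ and $0$ otherwise. Then

$$3^\ell(S\xi(t))_{\ell j}=\sin\theta+\left(a_\ell-\tfrac{\pi\nu}2\right)\cos\theta-(1-\chi_\ell)a_\ell\cos3\theta+e_{\ell j}(\theta).$$

By (10) and (11), the error $e_{\ell j}$ is $O(p^{-2})$, has Lipschitz constant $O(p^{-1})$, and satisfies $e_{\ell j}(\theta+\pi)=-e_{\ell j}(\theta)$.

Let $D$ be the diagonal matrix with entries $-\frac2\pi e_{\ell j}(0)$, and put $A_0:=\nu I+S+D$. Since $\|D\|=O(\nu^{4/3})$, we have $\|A_0\|<2$ and $\langle A_0x,x\rangle\ge\frac\nu2\|x\|^2$. Furthermore,

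$$3^\ell(A_0\xi(t))_{\ell j}=f_{\ell j}(\theta)+\chi_\ell\,\pi\nu\cos3\theta,\tag{14}$$

where

$$f_{\ell j}(\theta):=\sin\theta+a_\ell(\cos\theta-\cos3\theta)+\nu\left(\Lambda(\theta)-\tfrac\pi2\cos\theta\right)+\left(e_{\ell j}(\theta)-\tfrac2\pi e_{\ell j}(0)\Lambda(\theta)\right).$$

The last two terms vanish on $\pi\mathbb Z$ and have Lipschitz constants $O(\nu)$ and $O(p^{-1})$. Also $|\cos\theta-\cos3\theta|\le2|\sin\theta|$ and $a_\ell<1/5$. Hence

$$|f_{\ell j}(\theta)-\sin\theta|\le\tfrac12|\sin\theta|.\tag{15}$$

*Step 4: Sampling.* Let $h:=2\pi3^{-m}/p$ and $z^k:=\xi(kh)/h$. This sequence is periodic. Every zero of every $\sin\theta_{\ell j}(t)$ is a multiple of $h$. Thus $z^{k+1}_{\ell j}=z^k_{\ell j}-\sigma$, where, with $\theta=\theta_{\ell j}(kh)$,

$$\sigma=\operatorname{sign}\sin\theta\ \text{ if }\sin\theta\ne0,\qquad\sigma=\cos\theta\ \text{ if }\sin\theta=0.$$

If $\sin\theta\ne0$, then $(A_0z^k)_{\ell j}$ has sign $\sigma$ by (14) and (15). For $\ell=m$ this uses that $\theta$ is a multiple of $2\pi/p$, so that $|\sin\theta|\ge4/p>2\pi\nu$.

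If $\sin\theta=0$, then $\sigma(A_0z^k)_{\ell j}\ge0$ and $\sigma z^k_{\ell j}>0$.

There are only finitely many points $z^k$. Therefore properties 1 and 2 hold for $A:=A_0+\gamma I$ with $\gamma>0$ small enough. By (13), property 3 holds with

$$\rho:=\frac{4\sqrt p}{5h}=\frac2{5\pi}\,p^{3/2}3^m\in[3^m,3^m/\nu].\qquad\square$$

THEOREM 3 *Let $\kappa$ be sufficiently large, let $n\ge\kappa^3$, and let $\eta>0$. There are an affine map $F:\Re^n\to\Re^n$ with condition number at most $\kappa$ and a point $x^0$ such that Algorithm 1 with constant stepsize $\eta$ generates a periodic sequence satisfying*

$$\|x^k-x^*\|\ge n^{\kappa/400}\,\eta\qquad\text{for all }k.$$

**Proof:** Apply Lemma 3 with $\nu=4/\kappa$ and $m=\lfloor\kappa\ln n/384\rfloor$. Then $\bar n\le\kappa^2n^{1/3}\le n$ and, for large $\kappa$, $\rho\ge3^m\ge n^{\kappa/400}$. Pad $A$ with an identity block, and the $z^k$ with zeros, to reach dimension $n$.

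Let $F(x):=A(x-x^*)$, where every component of $x^*$ exceeds $3\rho\eta$. The points $x^k:=x^*+\eta z^k$ are positive, so $\operatorname{sign}r(x^k)=\operatorname{sign}(Az^k)$. They are therefore the iterates of Algorithm 1. □

Theorem 2 bounds $\limsup_k\|x^k-x^*\|$ by $n^{O(\kappa)}\eta$ in this range. So the worst limiting error with a constant stepsize is $n^{\Theta(\kappa)}\eta$.

This periodic orbit is tied to one stepsize. To handle decreasing stepsizes, we add variables whose own oscillation records the iteration number and keeps the other variables near the orbit.

THEOREM 4 *There is an absolute constant $c>0$ with the following property. Let $\kappa$ be sufficiently large, let $n\ge\kappa^8$ and $R>0$, and let stepsizes $\eta_0\ge\eta_1\ge\dots>0$ with $\sqrt n\,\eta_0\le R$ be given. Then there are a map $F:\Re^n\to\Re^n$, with Lipschitz Jacobian and condition number at most $\kappa$, and a point $x^0$ with $\|x^0-x^*\|\le7R$, such that Algorithm 1 satisfies*

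$$\|x^k-x^*\|\ge R\qquad\text{for all }k\le n^{c\kappa}.$$

*If $\eta_k=2^{-k/K}\eta_0$ with $1\le K\le n^{c\kappa}$, the same inequality holds for all $k$.*

**Proof:** Apply Lemma 3 with $\nu=164/\kappa$ and $m=\lfloor\ln n/(256\nu)\rfloor$. Then $\bar n\le\nu^{-2}n^{1/8}$. Put $w:=\lfloor(n-\bar n)/2\rfloor$. For $c=10^{-5}$ and large $\kappa$, the assumption $n\ge\kappa^8$ gives

$$\bar n\le\frac n4\le w,\qquad\frac{80\bar n}{\sqrt w}\le\frac\nu2,\qquad n^{c\kappa}\le\frac\rho{16\sqrt n},\qquad\ln\rho=O(\kappa\ln n).\tag{16}$$

Let $\delta:=2R/\rho$, and let $z(t)$ be the piecewise linear curve with $z(k\delta)=\delta z^k$. Then $2R\le\|z(t)\|\le6R$, and every component has slope $\pm1$. Let $N$ be the number of indices $k<\rho^2$ with $\eta_k\ge\delta$. We prescribe the iterates up to index $N$ in two blocks, $X\in\Re^{\bar n}$ and $Z\in\Re^{2w}$.

*Step 1: The first block.* Put $X^N:=z(t_N)$. For $k=N-1,\dots,0$, we choose $\sigma^k\in\{\pm1\}^{\bar n}$ so that $X^k:=X^{k+1}+\eta_k\sigma^k$ satisfies

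$$\|X^k-z(t_k)\|_\infty\le\eta_k.\tag{17}$$

The error at index $k+1$ is at most $\eta_{k+1}\le\eta_k$. If $z_i$ is monotone on $[t_k,t_{k+1}]$, take $\sigma_i^k=-\dot z_i$, which leaves the error in this component unchanged. Otherwise, since $|X_i^{k+1}-z_i(t_k)|\le2\eta_k$, one of the two signs gives the required bound.

In both cases $\sigma^k_i=-\dot z_i$ on some subinterval of $[t_k,t_{k+1}]$. As $\delta\le\eta_k$, it follows that $\sigma_i^k=\operatorname{sign}(Az(t'))_i$ for some $t'$ with $|t'-t_k|\le\eta_k$. Since $\|X^k-z(t')\|\le2\sqrt{\bar n}\,\eta_k$ and $\|A\|\le2$, we obtain $\sigma^k_i(AX^k)_i\ge-4\sqrt{\bar n}\,\eta_k$. Hence

$$\operatorname{sign}(AX^k+E^k)=\sigma^k,\qquad\text{where }E^k:=5\sqrt{\bar n}\,\eta_k\sigma^k\quad(k<N).\tag{18}$$

Put $E^N:=0$.

*Step 2: The second block.* Choose $u^{-1},\dots,u^{N-1}\in\Re^{2w}$ as follows. For even $k$, the vector $u^k$ has entries $\pm1$ in the first $w$ places and zeros in the others. For odd $k$, the two halves are exchanged. We also require

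$$|\langle u^j,u^k\rangle|\le w/16\qquad(j\ne k).$$

With independent random signs, a given pair violates this with probability at most $2e^{-w/512}$, by Hoeffding's inequality. There are at most $(\rho^2+2)^2$ pairs, so by (16) a suitable choice exists.

Define

$$V^k:=\eta_k(u^k-u^{k-1})\quad(k<N),\qquad V^N:=0,\qquad Z^k:=V^k+\dots+V^N.$$

Then $Z^N=0$, and $Z^{k+1}=Z^k-\eta_k\operatorname{sign}V^k$ for $k<N$.

Let $j<k\le N$, and write $\Delta Z:=Z^j-Z^k$ and $\Delta V:=V^j-V^k$. We have

$$\Delta Z=-\eta_ju^{j-1}+\sum_{i=j}^{k-2}(\eta_i-\eta_{i+1})u^i+\eta_{k-1}u^{k-1}.$$

In both $\Delta Z$ and $\Delta V$, the coefficient of $u^{j-1}$ is $-\eta_j$, and the coefficients of $u^j,\dots,u^{k-1}$ are nonnegative. The absolute values of all coefficients sum to $2\eta_j$ for $\Delta Z$, and to at most $4\eta_j$ for $\Delta V$. Therefore

$$\|\Delta Z\|\le2\sqrt w\,\eta_j,\qquad\|\Delta V\|\le4\sqrt w\,\eta_j,\qquad\langle\Delta Z,\Delta V\rangle\ge w\eta_j^2-8\eta_j^2\frac w{16}=\frac{w\eta_j^2}2.\tag{19}$$

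*Step 3: The map.* By (19), we have $\|\Delta Z\|\ge\sqrt w\,\eta_j/8$ and $\|\Delta Z\|^2+\|\Delta V\|^2\le40\langle\Delta Z,\Delta V\rangle$. The latter inequality can be written as

$$\|\Delta V-20\Delta Z\|\le\sqrt{399}\,\|\Delta Z\|.$$

Extend $Z^k\mapsto V^k-20Z^k$ by Kirszbraun's theorem and add $20I$. This gives a map $G$ with $G(Z^k)=V^k$, Lipschitz constant at most $40$, and strong monotonicity modulus at least $20-\sqrt{399}>1/40$.

Next, by (16),

$$\|E^j-E^k\|\le10\bar n\eta_j\le\frac{80\bar n}{\sqrt w}\|\Delta Z\|\le\frac\nu2\|\Delta Z\|.$$

So there is a map $E$ with $E(Z^k)=E^k$ and Lipschitz constant at most $\nu/2$. Define

$$\Phi(X,Z):=(AX+E(Z),\,G(Z)).$$

Then $\Phi(0)=0$. The map $\Phi$ is strongly monotone with modulus $\nu/4$ and Lipschitz with constant $41$, so its condition number is at most $\kappa$. For $k<N$, the vector $\Phi(X^k,Z^k)$ has no zero component, and by (18) its sign is $(\sigma^k,\operatorname{sign}V^k)$.

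Convolve $\Phi$ with a sufficiently narrow mollifier and subtract the resulting value at $0$. This preserves all these properties and makes the Jacobian Lipschitz. If $\bar n+2w=n-1$, append one variable on which $\Phi$ acts as the identity, and start it at $0$.

Finally, let $F(x):=\Phi(x-x^*)$, where every component of $x^*$ exceeds $7R$, and let $x^k:=x^*+(X^k,Z^k)$ for $k\le N$. By (16), (17) and (19), we have $\|X^k-z(t_k)\|\le R/2$ and $\|Z^k\|\le\sqrt2R$. Thus

$$\tfrac32R\le\|x^k-x^*\|\le7R\qquad(k\le N).\tag{20}$$

These points are positive, so $\operatorname{sign}r(x^k)=\operatorname{sign}F(x^k)$. They are therefore the iterates of Algorithm 1.

*Step 4: The remaining iterations.* If $N<k\le n^{c\kappa}$, then $N<\rho^2$, and so $\eta_N<\delta$. By (16),

$$\|x^k-x^N\|\le\sqrt n\,\delta\,n^{c\kappa}\le R/8.$$

Together with (20), this proves the first assertion.

For the geometric stepsizes, $\eta_k\ge\delta$ implies $k\le K\log_2\rho<\rho^2$. Hence again $\eta_N<\delta$. For every $k>N$,

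$$\|x^k-x^N\|\le\frac{\sqrt n\,\delta}{1-2^{-1/K}}\le2K\sqrt n\,\delta\le R/4,$$

and the second assertion follows from (20). □

To compare the bounds, suppose that $\|x^0-x^*\|\le7R$. In Theorem 2, take $K=\lceil H^{4\kappa+3}\rceil$ and $\eta_k=2^{-k/K}R/\sqrt n$. By (9), the error is below $R$ as soon as $k>K\log_2(4K)$, which is $n^{O(\kappa)}$ for $n\ge\kappa^8$. Among the stepsize sequences covered by Theorem 4, the best guaranteed iteration count is thus $n^{\Theta(\kappa)}$.

## 4. Concluding Remarks

The sign pattern of the implicit Lagrangian direction retains linear convergence on strongly monotone Lipschitz problems, given suitable geometric stepsizes. Discarding the magnitudes, however, moves the condition number into the exponent of the dimension. In particular, the iteration has no complexity bound polynomial jointly in $n$ and $\kappa$ under the stepsize rules of Theorem 4.

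The lower bounds concern Algorithm 1 with stepsizes fixed in advance. They do not cover adaptive stepsizes or other ways of using the signs. The upper and lower exponents agree up to an absolute factor, whose best value we have not determined.
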